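\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,latexsym,theorem}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\QQ}{\mathsf{Q}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\vare}{\varepsilon}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\proofbegin}{\noindent{\bf Proof.} }
\newcommand{\proofend}{\hfill$\Box$\medskip}
\numberwithin{equation}{subsection}
\theoremstyle{change}\theorembodyfont{\itshape}
\newtheorem{Thm}{Theorem.}[subsection]
\newtheorem{Lem}[Thm]{Lemma.}
\newtheorem{Pro}[Thm]{Proposition.}
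\newtheorem{Def}[Thm]{Definition.}
\newtheorem{LemA}{Lemma.}[section]
\theorembodyfont{\upshape}
\newtheorem{Rem}[Thm]{Remark.}

\begin{document}

\begin{center}
{\bfseries\Large Outliers at unknown time points in nearly unstable\\[1mm]
INAR(1) models: a two-thirds law}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider $n$ observations of an INAR(1) process started from zero, with offspring mean $\alpha=1-h/n^2$, where $0\le h=O(n)$. The innovation distribution is unknown, has a finite second moment, and its mass at zero lies strictly between $0$ and $1$. At most $I\le n/10$ observations carry additive outliers. These are deterministic and positive, their time points and sizes are unknown and arbitrary, and the bound $I$ is known. We construct an estimator of $h$ whose error is of order
\[
 1+\sqrt h+\min\big\{\sqrt n,\ (I(I+h))^{1/3}\big\}.
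\]
If the innovation distribution has a Poisson component, as the Poisson, geometric and negative binomial distributions do, this order cannot be improved, even when that distribution is known. For such innovations, the smallest departure from a unit root that can be detected is of order $n^{-2}(1+\min\{I^{2/3},\sqrt n\})$. With $I$ innovational outliers instead, it is of order $n^{-2}$. With $I\ge3$ outliers of each type, it is $I/n^2$ up to a power of $\log I$.
\end{abstract}

\tableofcontents

\section{Introduction}

The INAR(1) model of McKenzie \cite{McK} and Al-Osh and Alzaid \cite{AA} describes a population in which every individual survives a time step with probability $\alpha$, and new individuals arrive in i.i.d.\ numbers. When $\alpha$ is close to $1$, inference in this model differs markedly from inference for real-valued autoregressions. Isp\'any, Pap and van Zuijlen \cite{IPZ} showed that for $1-\alpha=O(1/n)$ the conditional least squares (CLS) estimator has an error of order $n^{-3/2}$. Drost, van den Akker and Werker \cite{DAW} found that the correct scale at the unit root is $n^{-2}$. The reason is that the path cannot decrease if $\alpha=1$. For $\alpha=1-h/n^2$ with fixed $h$, the number of decreases is asymptotically Poisson, and it yields efficient estimators and tests. Further work on unit roots in count series includes Hellstr\"om \cite{Hel}, Barreto-Souza and Chan \cite{BC}, Anne, Lu, Yu and Zhou \cite{ALYZ}, and Lu and Isp\'any \cite{LI}.

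The distinction between additive and innovational outliers goes back to Fox \cite{Fox}. For real-valued series, additive outliers are known to distort unit root tests, see Franses and Haldrup \cite{FH} and Perron and Rodr\'{\i}guez \cite{PR}. Barczy, Isp\'any, Pap, Scotto and Silva \cite{BIPSS} introduced both types into the INAR(1) model. They treated a fixed $\alpha<1$ and one or two outliers at known time points. They proved that the CLS estimator of $\alpha$ keeps its limit distribution, whereas the CLS estimators of the sizes are inconsistent. Procedures for detecting outliers at unknown time points were proposed by Silva and Pereira \cite{SP} and Pedeli and Fried \cite{PF}. For independent observations, the accuracy attainable under many unknown shifts was studied by Kotekal and Gao \cite{KG} and by Diakonikolas, Iakovidis, Kane and Liu \cite{DIKL}. We know of no earlier result on the accuracy attainable in a contaminated INAR(1) model near the unit root.

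Both known methods are fragile there. A single large additive outlier ruins the CLS estimator, and it also produces a decrease, which is the very evidence on which the rate $n^{-2}$ rests. We therefore ask how much information on $\alpha$ is lost through $I$ outliers of the kind defined in \cite{BIPSS}, when neither their time points nor their sizes are known.

For additive outliers we answer this up to constant factors, for all $I\le n/10$ and throughout the range $1-\alpha=O(1/n)$. With $h=n^2(1-\alpha)$, the optimal error in estimating $h$ is of order
\[
 1+\sqrt h+\min\big\{\sqrt n,\ (I(I+h))^{1/3}\big\}.
\]
The upper bound (Theorem \ref{T:upper}) holds for an unknown innovation distribution with a finite second moment and with mass at zero strictly between $0$ and $1$. The lower bound (Theorem \ref{T:lower}) holds for each such distribution having a Poisson component, even if it is known. For these distributions, the smallest value of $1-\alpha$ that can be distinguished from $0$ has the following order.
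\begin{center}
\begin{tabular}{ll}
\hline
outliers & order of $1-\alpha$\\
\hline
$I$ innovational & $n^{-2}$\\
$I$ additive & $n^{-2}(1+\min\{I^{2/3},\sqrt n\})$\\
$I$ of each type, $I\ge3$ & between $n^{-2}I/(\log I)^{7/2}$ and $n^{-2}I$\\
\hline
\end{tabular}
\end{center}
The second line joins the rate of \cite{DAW} to that of \cite{IPZ}, which is reached when $I$ is of order $n^{3/4}$. It shows that $I$ additive outliers can imitate only about $I^{2/3}$ deaths, although they can create $I$ decreases. The third line shows that innovational outliers, harmless on their own, destroy this gain.

Here is a heuristic explanation of the exponent. A death lowers the path permanently, whereas a patch of additive outliers lowers it only after having raised it. To imitate $d$ deaths by patches of length $\ell$ takes $d\ell$ outliers. The $d$ extra upward steps show up in the sum of the increments over the $\ell$ time points before each decrease. There may be about $I+h$ decreases, so this sum fluctuates by $\sqrt{(I+h)\ell}$. The equations $d\ell=I$ and $d^2=(I+h)\ell$ give $d^3=I(I+h)$.

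To turn this into an estimator, we fold the series in half, which eliminates the innovation distribution by symmetry. We then use future minima of the path to select blocks in which outliers of arbitrary size cause little bias. Some ingredients are classical. The balance in the block length resembles the one in volatility estimation under noise, see Zhang, Mykland and A\"{\i}t-Sahalia \cite{ZMA}. The estimating equation rests on the Poisson identity of Chen \cite{Che}, used as in Takacs--Fiksel estimation for point processes. The selection of blocks uses Lindley's recursion and the covering argument of the one-sided maximal inequality. Section \ref{S:inn} uses the decomposition of \cite[Proposition 4.1.1]{BIPSS} and a polynomial of the kind studied by Borwein, Erd\'elyi and K\'os \cite{BEK}.

Throughout, the process starts from zero, the outliers do not depend on the path, and the upper bound $I$ is known. We do not treat the range $n(1-\alpha)\to\infty$, and we leave open the logarithmic factor in the third line of the table.

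Section \ref{S:model} introduces the model and an auxiliary model with independent increments. Additive outliers are studied in Section \ref{S:add}, and innovational ones in Section \ref{S:inn}. Two auxiliary lemmas are proved in the Appendix.

\section{The nearly unstable INAR(1) model}\label{S:model}

\subsection{The model and some preliminaries}

We write $\ZZ_+=\{0,1,\ldots\}$, $\NN=\{1,2,\ldots\}$ and $x^\pm=\max\{\pm x,0\}$.

\begin{Def}
Let $\xi_{k,j}$, $k,j\in\NN$, be Bernoulli variables with mean $\alpha$, and let $\vare_k$, $k\in\NN$, have a common distribution $G$ on $\ZZ_+$, all these variables being independent. The INAR(1) process started from zero is given by
\begin{equation}\label{E:inar}
 X_0=0,\qquad X_k=\sum_{j=1}^{X_{k-1}}\xi_{k,j}+\vare_k,\quad k\in\NN.
\end{equation}
\end{Def}

Fix $A>0$, $M>0$ and $p\in(0,1/2)$. Let $\cG$ be the set of distributions $G$ with
\[
 p\le\PP(\vare_1=0)\le1-p,\qquad \EE\vare_1^2\le M.
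\]
We always assume that $G\in\cG$, that the sample size satisfies $n\ge\max\{2A,30\}$, and that
\[
 \alpha=1-\gamma,\qquad \gamma=h/n^2,\qquad 0\le h\le An.
\]
In particular $\alpha^n\ge e^{-2A}$. The letters $c$ and $C$ denote positive constants which may change from line to line. They depend only on $A,M,p$, and in the lower bounds also on $G$.

Put $\mu=\EE\vare_1$ and $m_k=\EE X_k=\mu(1+\alpha+\cdots+\alpha^{k-1})$. For $k\le n$,
\begin{equation}\label{E:m}
 ck\le m_k\le\mu k,\qquad m_{k+j}-m_k=\alpha^km_j .
\end{equation}
The expected number of deaths at time $k$ is $\rho_k=\gamma m_{k-1}=\mu(1-\alpha^{k-1})$, and
\begin{equation}\label{E:rho}
 c\,\frac{h(k-1)}{n^2}\le\rho_k\le\bar\rho:=\frac{\mu h}{n}\le C,\qquad 1\le k\le n.
\end{equation}

If $\Pi$ has the Poisson distribution $\Poi(\rho)$ and $f$ is bounded, then
\begin{align}
 \EE[\Pi f(\Pi)]&=\rho\,\EE f(\Pi+1),\label{E:P1}\\
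 \EE\Big[\frac{\rho}{\Pi+1}f(\Pi+1)\Big]&=\EE\big[f(\Pi)\bone_{\{\Pi\ge1\}}\big],\label{E:P2}\\
 \frac{\mathrm d}{\mathrm d\rho}\EE f(\Pi)&=\EE[f(\Pi+1)-f(\Pi)].\label{E:P3}
\end{align}
We denote the Kullback--Leibler divergence by $\KL$ and the total variation distance by $\TV$. We use Pinsker's inequality $2\TV^2\le\KL$, the bound $\KL(\Poi(a),\Poi(b))\le(a-b)^2/b$, and the standard inequality
\begin{equation}\label{E:transfer}
 \PP(E)\le\frac{\KL(\PP,\QQ)+\log2}{\log(1/\QQ(E))}\qquad\text{for every event $E$.}
\end{equation}

\subsection{An auxiliary model with independent increments}

The next lemma replaces the deaths by independent Poisson variables. We allow dependent innovations, since they are needed in Section \ref{S:inn}. The proof is in the Appendix.

\begin{Lem}\label{L:aux}
Let $\eta$ and $\theta$ be random vectors in $\ZZ_+^n$, jointly independent of the $\xi_{k,j}$. Assume that the $\eta_k$ are square integrable and have a common mean $\mu>0$. Define $X$ by \eqref{E:inar} with $\eta$ in place of $\vare$, and define $m_k$ and $\rho_k$ as above. Let $D_k\sim\Poi(\rho_k)$ be independent of each other and of $(\eta,\theta)$, and put $X_k^*=\sum_{i=1}^k(\eta_i-D_i)$. Then
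\[
 \KL\big(\cL(X+\theta),\cL(X^*+\theta)\big)\le\sum_{k=1}^{n-1}\Big(\gamma^2m_k+\gamma\,\frac{\var X_k}{m_k}\Big).
\]
For $\eta=(\vare_1,\ldots,\vare_n)$ the right-hand side is at most $Ch/n$.
\end{Lem}

We call $X^*$ the auxiliary model.

\section{The nearly unstable INAR(1) model with additive outliers}\label{S:add}

\subsection{The model}

Let $I$ be an integer with $0\le I\le n/10$. Let $\Theta_I$ be the set of vectors in $\ZZ_+^n$ with at most $I$ non-zero coordinates.

\begin{Def}
An INAR(1) model with at most $I$ additive outliers is a sequence
\[
 Y_k=X_k+\theta_k,\qquad k=0,1,\ldots,n,
\]
where $X$ is given by \eqref{E:inar}, $\theta_0=0$, and $\theta=(\theta_1,\ldots,\theta_n)\in\Theta_I$ is deterministic.
\end{Def}

The law of $Y$ is denoted by $\PP_{h,\theta}$, and by $\PP^*_{h,\theta}$ if $X$ is replaced by $X^*$. The dependence on $G$ is suppressed. Put
\[
 \psi_n(h,I):=1+\sqrt h+\min\big\{\sqrt n,\ (I(I+h))^{1/3}\big\},
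\]
and let $\nu(Y):=\#\{1\le k\le n:Y_k<Y_{k-1}\}$ be the number of decreases of $Y$.

\subsection{Estimation of the mean of the offspring distribution}

In this subsection all probabilities and expectations refer to $\PP^*_{h,\theta}$, except in the statement of Theorem \ref{T:upper}. We write $V=O_P(b)$ if for every $\delta>0$ there are $R$ and $n_0$, depending only on $\delta,A,M,p$, such that $|V|\le Rb$ with probability at least $1-\delta$, for all $n\ge n_0$ and all $I,h,G,\theta$.

We begin with preliminary estimators. Let $N=\lfloor n/2\rfloor$. Let $\widetilde h$ be the projection onto $[0,An]$ of the median of the numbers
\[
 -\frac{n^2}{k}\log\Big(\frac{Y_{2k}}{Y_k}-1\Big),\qquad n/4<k\le N,
\]
where an undefined value is replaced by $0$. Put $\widetilde\alpha=1-\widetilde h/n^2$, and let $\widetilde m$ be the median of $\widetilde\alpha^{-k}(Y_{k+N}-Y_k)$, $1\le k\le N$. Finally, put
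\[
 K=1+I+h,\qquad \widetilde K=1+I+\nu(Y).
\]

\begin{Lem}\label{L:pre}
We have $\widetilde h-h=O_P(\sqrt n)$ and
\[
 \max_{k\le n}\Big|\frac{\widetilde\alpha^k}{\alpha^k}-1\Big|+\Big|\frac{\widetilde m}{m_N}-1\Big|=O_P(n^{-1/2}),
 \qquad \frac{\widetilde K}{K}+\frac{K}{\widetilde K}=O_P(1).
\]
\end{Lem}

\proofbegin
The process $X^*$ has independent increments with bounded variances, and $\EE X_k^*=m_k$. By Kolmogorov's inequality, $\max_{k\le n}|X_k^*-m_k|=O_P(\sqrt n)$.

The pairs $\{k,2k\}$, $n/4<k\le N$, are disjoint, and there are more than $2I$ of them. Hence more than half of them contain no outlier. By \eqref{E:m}, $Y_{2k}/Y_k-1=\alpha^k+O_P(n^{-1/2})$ uniformly over these pairs. Since $\alpha^k\ge e^{-2A}$ and $-n^2\log\alpha=h+O(1)$, we obtain $\widetilde h-h=O_P(\sqrt n)$. This gives the assertion on $\widetilde\alpha$. The same argument with the pairs $\{k,k+N\}$ gives the assertion on $\widetilde m$.

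A decrease of $Y$ at $k$ which is not one of $X^*$ requires $\theta_{k-1}>0$. A decrease of $X^*$ at $k$ which is not one of $Y$ requires $\theta_k>0$. Thus $|\nu(Y)-\nu(X^*)|\le I$, and $\widetilde K$ is within a factor $2$ of $1+I+\nu(X^*)$. The variable $\nu(X^*)$ is a sum of independent indicators, and the $k$th has mean between $p(1-e^{-\rho_k})$ and $\rho_k$. So $ch\le\EE\nu(X^*)\le Ch$ by \eqref{E:rho}. The inequalities of Markov and Chebyshev complete the proof.
\proofend

Now we fold the series. A prime denotes a shift by $N$, so that $Y_k'=Y_{k+N}$ for $0\le k\le N$, and similarly for $\theta'_k$, $\vare_k'$, $D_k'$ and $\rho_k'$. With $\Delta\theta_k=\theta_k-\theta_{k-1}$, put
\[
 y_k=Y_k-Y_{k-1}=\vare_k-D_k+\Delta\theta_k,\qquad s_k=y_k+y_k',\qquad 1\le k\le N.
\]
The two halves have the same innovation distribution but different death rates. By \eqref{E:m},
\begin{equation}\label{E:signal}
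 \rho_k'-\rho_k=\gamma\,m_N\,\alpha^{k-1}.
\end{equation}

Let $W_k=Y_k-\min_{k\le j\le N}Y_j$ for $0\le k\le N$. Then
\begin{equation}\label{E:W}
 W_N=0,\qquad W_{k-1}=(W_k-y_k)^+ .
\end{equation}
Fix a block length $\ell\in\NN$. We call $t\in\{0,\ldots,N\}$ \emph{admissible} for $Y$ if
\[
 \#\big\{k\le N:\ t\le k\le t+j\ell,\ W_k>0\big\}\le j\qquad\text{for all }j\in\ZZ_+ .
\]
In particular, $W_t=0$ at an admissible point. Admissibility for $Y'$ is defined in the same way. Let $\chi_t$ be the indicator that $t$ is admissible for both $Y$ and $Y'$. Note that $W_t$ and $\chi_t$ are measurable with respect to
\[
 \cF_t:=\sigma\big(\vare_k,\vare_k',D_k,D_k':\ t<k\le N\big).
\]
Let $\cT=\{t\in\NN:\ell\le t\le N-I\}$, and let $\cT_r$ consist of those $t\in\cT$ with $t\equiv r\pmod\ell$.

The next lemma shows that few points are inadmissible, and that $\theta$ rises little just before admissible points, however large the outliers are.

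\begin{Lem}\label{L:adm}
For each residue $r$ modulo $\ell$ the following hold.
\begin{enumerate}
\item[\upshape(i)] The expected number of $t\in\cT_r$ which are not admissible for $Y$ is at most $I+Ch$.
\item[\upshape(ii)] We have
\[
 \EE\sum_{t\in\cT_r}\chi_t\,(\theta_t-\theta_{t-\ell})^+\le C\,\#\{0\le t\le N:\ t\equiv r\ (\mathrm{mod}\ \ell),\ \theta_t>0\}.
\]
\end{enumerate}
The same statements hold for $Y'$ and $\theta'$.
\end{Lem}

\proofbegin
(i) Take the smallest inadmissible $t\in\cT_r$, and a $j$ for which the defining inequality fails. The interval $[t,t+j\ell]$ contains at most $j+1$ points of $\cT_r$ and at least $j+1$ points with $W_k>0$. Repeat this to the right of the interval. It follows that the number of inadmissible points of $\cT_r$ is at most $\#\{k:W_k>0\}$.

If $\theta_k=0$ and $W_k>0$, then $X^*_{k+j}<X_k^*$ for some $j\ge1$, because $\theta\ge0$. For $a,b\in\ZZ_+$ we have $\bone_{\{b>a\}}\le2^{-a}(2^b-1)$. Also $\EE2^{-\vare_i}\le1-p/2$ and $\EE2^{D_i}\le e^{\bar\rho}$. Hence, if $\theta_k=0$ and $\bar\rho\le p/4$,
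\[
 \PP^*_{h,\theta}(W_k>0)\le\sum_{j\ge1}(1-p/2)^j(e^{j\bar\rho}-1)\le C\bar\rho .
\]
For $\bar\rho>p/4$ the bound $C\bar\rho$ is trivial. Summing over $k$ proves (i).

(ii) Only points with $\theta_t>0$ contribute. Consider a maximal run of consecutive indices in $[0,N]$ on which $\theta>0$, and suppose that it meets $\cT_r$. Let $q\ge1$ be the number of its elements congruent to $r$. It suffices to bound the expected contribution of this run by $Cq$. The run has at most $I$ elements and contains a point not exceeding $N-I$. So it is followed by an index $\tau\le N$ with $\theta_\tau=0$.

Let $\iota_k$ be the indicator that $W_k>0$ or $\Delta\theta_k<0$. By \eqref{E:W},
\[
 (\theta_{k-1}-W_{k-1})-(\theta_k-W_k)=\min\{W_k-\Delta\theta_k,\ \vare_k-D_k\}\le\vare_k\iota_k .
\]
Therefore $\Lambda_k:=(\theta_k-W_k)^+$ satisfies $(\Lambda_{k-1}-\Lambda_k)^+\le\vare_k\iota_k$. Moreover $\Lambda_\tau=0$, and $\Lambda_k\le\theta_k$ with equality at admissible points.

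Let $t_1<t_2<\cdots$ be the admissible points of $\cT_r$ in the run. If there are none, the contribution is zero. Otherwise the intervals $(t_i-\ell,t_i]$, $i\ge2$, are disjoint and lie in $(t_1,\tau]$. Hence
\begin{align*}
 \sum_i(\theta_{t_i}-\theta_{t_i-\ell})^+
 &\le\Lambda_{t_1}+\sum_{i\ge2}(\Lambda_{t_i}-\Lambda_{t_i-\ell})^+
 \le\Lambda_{t_1}+\sum_{t_1<k\le\tau}(\Lambda_k-\Lambda_{k-1})^+\\
 &=\sum_{t_1<k\le\tau}(\Lambda_{k-1}-\Lambda_k)^+\le\sum_{t_1<k\le\tau}\vare_k\iota_k,
\end{align*}
where the equality uses $\Lambda_\tau=0$.

Put $L_k=\#\{i\in[k,\tau]:W_i>0\}$. Since $\tau\le t_1+q\ell$ and $t_1$ is admissible, we have $L_k\le q$ for $t_1\le k\le\tau$. The last sum is therefore at most $\sum_{k=1}^\tau\vare_k\iota_k\bone_{\{L_k\le q\}}$. The variables $\iota_k$ and $L_k$ are $\cF_k$-measurable, and $\vare_k$ is independent of $\cF_k$. So the expected contribution is at most
\[
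 \mu\,\EE\sum_{k=1}^\tau\bone_{\{W_k>0,\,L_k\le q\}}+\mu\sum_{k\le\tau:\,\Delta\theta_k<0}\PP^*_{h,\theta}(L_k\le q).
\]
The first sum is at most $q$. If $\Delta\theta_k<0$ and $\vare_k=0$, then $y_k<0$, and so $W_{k-1}>0$. Thus, for the indices in the second sum,
\[
 p\,\PP^*_{h,\theta}(L_k\le q)\le\PP^*_{h,\theta}(W_{k-1}>0,\ L_{k-1}\le q+1).
\]
At most $q+1$ of the events on the right can occur simultaneously. The expected contribution is thus at most $\mu q+\mu(q+1)/p\le Cq$.

The proofs for $Y'$ and $\theta'$ are identical.
\proofend

For $t\in\cT$ let $B_t=\{t-\ell+1,\ldots,t\}$. Let $\varphi_t$ be the indicator of the event $\sum_{k\in B_t}s_k^-=1$. On this event the folded series has exactly one decrease in the block, and that decrease has size one. For $k\in B_t$, let $\varphi_{t,k}$ be the value that $\varphi_t$ would take if $s_k$ were replaced by $s_k-1$. Define the statistics
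\[
 T_\ell=\frac1\ell\sum_{t\in\cT}\chi_t\varphi_t\sum_{k\in B_t}(y_k-y_k'),\qquad
 S_\ell(a)=\frac1\ell\sum_{t\in\cT}\chi_t\sum_{k\in B_t}a^{k-1}\varphi_{t,k}.
\]

\begin{Pro}\label{P:main}
For all $\ell\in\NN$,
\begin{gather}
 \EE\big|T_\ell-\gamma m_NS_\ell(\alpha)\big|\le C\big(\sqrt{K\ell}+I/\ell\big),\label{E:A}\\
 \PP^*_{h,\theta}\big(S_\ell(1)<p^2n/4\big)\le CK\ell/n.\label{E:B}
\end{gather}
\end{Pro}

\proofbegin
Put $a_t=\theta_t-\theta_{t-\ell}$, $a_t'=\theta_t'-\theta_{t-\ell}'$ and
\[
 \Xi_t=\varphi_t\sum_{k\in B_t}(\vare_k-\vare_k')+\varphi_t\sum_{k\in B_t}(D_k'-D_k)-\sum_{k\in B_t}(\rho_k'-\rho_k)\varphi_{t,k}.
\]
By \eqref{E:signal},
\begin{equation}\label{E:split}
 T_\ell-\gamma m_NS_\ell(\alpha)=\frac1\ell\sum_{r=0}^{\ell-1}\sum_{t\in\cT_r}\chi_t\Xi_t+\frac1\ell\sum_{t\in\cT}\chi_t\varphi_t(a_t-a_t').
\end{equation}

\emph{The first term.} Interchanging $\vare_k$ and $\vare_k'$ changes neither the joint distribution nor $\varphi_t$. Hence $\EE[\varphi_t(\vare_k-\vare_k')]=0$. By \eqref{E:P1}, $\EE[\varphi_tD_k]=\rho_k\EE\varphi_{t,k}$ and $\EE[\varphi_tD_k']=\rho_k'\EE\varphi_{t,k}$. Thus $\EE\Xi_t=0$. Since $\Xi_t$ is independent of $\cF_t$ and is $\cF_{t-\ell}$-measurable, the variables $\chi_t\Xi_t$, $t\in\cT_r$, are orthogonal.

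Let $H_t$ be the event that some $k\in B_t$ has $\Delta\theta_k<0$, $\Delta\theta_k'<0$ or $D_k+D_k'>0$. Outside $H_t$, all $s_k$ with $k\in B_t$ are non-negative, so $\varphi_t\le\bone_{H_t}$. The event $H_t$ is independent of the innovations, and
\begin{equation}\label{E:H}
 \sum_{t\in\cT_r}\PP^*_{h,\theta}(H_t)\le I+Ch.
\end{equation}
The first summand of $\Xi_t$ has second moment at most $2M\ell\,\PP^*_{h,\theta}(H_t)$. The other two have second moments at most $C(\ell\bar\rho+\ell^2\bar\rho^2)\le C\ell^2h/n$. Since $\#\cT_r\le n/\ell$,
\[
 \EE\Big(\sum_{t\in\cT_r}\chi_t\Xi_t\Big)^2\le CK\ell.
\]
So the first term of \eqref{E:split} has $L_1$-norm at most $C\sqrt{K\ell}$.

\emph{The second term.} We have
\[
 |a_t-a_t'|\le|a_t|+|a_t'|\le2a_t^++2(a_t')^++(a_t+a_t')^- .
\]
Summing Lemma \ref{L:adm}(ii) over $r$ gives $\EE\sum_{t\in\cT}\chi_t\big(a_t^++(a_t')^+\big)\le CI$.

For the remaining part put $b_k=(\Delta\theta_k+\Delta\theta_k')^-$. Then $(a_t+a_t')^-\le\sum_{k\in B_t}b_k$ and $s_k^-\ge(b_k-\vare_k-\vare_k')^+$. For $b\in\NN$, the expectation of $2^{-(b-\vare_k-\vare_k')^+}$ is at most $1-p^2/2$. By Markov's inequality it is also at most $4\mu/b+2^{-b/2}$. Hence it is at most $1/(1+cb)$ for all $b\in\ZZ_+$. Since $\varphi_t\le2\prod_{k\in B_t}2^{-s_k^-}$, independence gives
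\[
 \EE\varphi_t\le2\prod_{k\in B_t}\frac1{1+cb_k}\le\frac{2}{1+c(a_t+a_t')^-}.
\]
Thus $(a_t+a_t')^-\EE\varphi_t\le C$. This quantity vanishes unless $\theta_{t-\ell}+\theta'_{t-\ell}>0$, which happens for at most $I$ values of $t$. So the second term of \eqref{E:split} has $L_1$-norm at most $CI/\ell$. This proves \eqref{E:A}.

\emph{The bound \eqref{E:B}.} Call $t\in\cT$ bad if $\chi_t=0$ or $H_t$ occurs. By Lemma \ref{L:adm}(i) and \eqref{E:H}, the expected number of bad points is at most $CK\ell$. Suppose that $t$ is not bad and that $k\in B_t$ satisfies $\vare_k=\vare_k'=\Delta\theta_k=\Delta\theta_k'=0$. Then $s_k=0$ and $\varphi_{t,k}=1$.

At most $2I$ indices $k\le N$ have $\Delta\theta_k\ne0$ or $\Delta\theta_k'\ne0$. All but at most $I+2\ell$ indices $k\le N$ lie in exactly $\ell$ blocks. Therefore
\[
 S_\ell(1)\ge\#\{k\le N:\vare_k=\vare_k'=0\}-3I-2\ell-\#\{\text{bad points}\}.
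\]
By Chebyshev's inequality, the first count is at least $p^2n/3$ with probability at least $1-C/n$. Markov's inequality, applied to the subtracted terms, gives \eqref{E:B}.
\proofend

We can now define the estimator. Let $\widetilde\ell$ be the smallest of the numbers $1,2,4,\ldots$ which is at least $(I^2/\widetilde K)^{1/3}$. Put
\[
 \widehat h_n=
 \begin{cases}
 \dfrac{n^2\,T_{\widetilde\ell}}{\widetilde m\,S_{\widetilde\ell}(\widetilde\alpha)}
   &\text{if }\ \widetilde K\widetilde\ell\le n,\ \ S_{\widetilde\ell}(1)\ge p^2n/4\ \text{ and }\ \widetilde m>0,\\[4mm]
 \widetilde h&\text{otherwise.}
 \end{cases}
\]
It depends only on the observations and on $I$, $A$ and $p$. The corresponding estimator of $\alpha$ is $1-\widehat h_n/n^2$.

\begin{Thm}\label{T:upper}
For every $\delta>0$ there are $R$ and $n_0$, depending only on $\delta,A,M,p$, such that
\[
 \PP_{h,\theta}\big(|\widehat h_n-h|>R\,\psi_n(h,I)\big)\le\delta
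\]
for all $n\ge n_0$, $0\le I\le n/10$, $0\le h\le An$, $G\in\cG$ and $\theta\in\Theta_I$.
\end{Thm}

\proofbegin
By Lemma \ref{L:aux}, $\KL(\PP_{h,\theta},\PP^*_{h,\theta})\le C$. In view of \eqref{E:transfer}, it suffices to prove the assertion, for every $\delta$, under $\PP^*_{h,\theta}$. Put
\[
 \ell_0=\max\{1,(I^2/K)^{1/3}\},\qquad v=\sqrt{K\ell_0}=\max\{\sqrt K,(IK)^{1/3}\}.
\]
Then $I/\ell_0\le v$ and $\min\{v,\sqrt n\}\le C\psi_n(h,I)$.

By Lemma \ref{L:pre}, there is $R_1\ge1$ such that for large $n$ the event
\[
 E=\{K/R_1\le\widetilde K\le R_1K,\ \widetilde m>0\}
\]
has probability at least $1-\delta/4$. On $E$, the length $\widetilde\ell$ belongs to the deterministic set of powers of two in $[\ell_0/R_1,2R_1\ell_0]$. The size of this set is bounded in terms of $R_1$. We apply Proposition \ref{P:main} to each of its members and take union bounds.

Suppose that $E$ occurs and the first line of the definition is used. Then
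\[
 m_NS_{\widetilde\ell}(\alpha)\ge e^{-2A}m_NS_{\widetilde\ell}(1)\ge cn^2,
\]
and \eqref{E:A} gives $n^2T_{\widetilde\ell}/(m_NS_{\widetilde\ell}(\alpha))=h+O_P(v)$. The polynomial $S_{\widetilde\ell}$ has non-negative coefficients. So by Lemma \ref{L:pre}, replacing $m_N$ and $\alpha$ by $\widetilde m$ and $\widetilde\alpha$ multiplies this ratio by $1+O_P(n^{-1/2})$. Since $h/\sqrt n\le\sqrt{Ah}\le Cv$, we get $\widehat h_n-h=O_P(v)$. In this case we also have $v^2\le R_1^2\widetilde K\widetilde\ell\le R_1^2n$. Hence the error is $O_P(\min\{v,\sqrt n\})$.

It remains to consider the second line. Let $c_1>0$ be small, depending on $\delta$ and $R_1$. If $v^2\le c_1n$, then $\widetilde K\widetilde\ell\le2R_1^2v^2\le n$ on $E$. By \eqref{E:B}, the probability that $E$ occurs and the second line is used is then at most $\delta/4$. If $v^2>c_1n$, then by Lemma \ref{L:pre} the second line has error $O_P(\sqrt n)$, which is again $O_P(\min\{v,\sqrt n\})$.
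\proofend

\subsection{Optimality of the rate}

We say that $G$ has a \emph{Poisson component} if it is the convolution of a Poisson distribution with positive mean and a distribution on $\ZZ_+$. This holds for every compound Poisson distribution with positive mass at $1$, in particular for the Poisson, geometric and negative binomial distributions. A test is a function $\phi$ of the observations with values in $[0,1]$.

\begin{Thm}\label{T:lower}
Let $G\in\cG$ have a Poisson component, and let $\delta\in(0,1)$. There is $c_0=c_0(\delta,A,G)>0$ such that, if $0\le I\le n/10$, $0\le h\le h'\le An$ and $h'-h\le c_0\psi_n(h,I)$, then every test $\phi$ satisfies
\begin{equation}\label{E:lower}
 \sup_{\theta\in\Theta_I}\EE_{h,\theta}\,\phi+\sup_{\theta\in\Theta_I}\EE_{h',\theta}(1-\phi)\ge1-\delta.
\end{equation}
\end{Thm}

To see the consequence for estimation, suppose that $h'=h+c_0\psi_n(h,I)\le An$, and decide for whichever of $h$ and $h'$ is closer to a given estimator. Then at one of these two values the estimator errs by at least $c_0\psi_n(h,I)/2$, with worst-case probability at least $(1-\delta)/2$. So the rate in Theorem \ref{T:upper} is optimal locally in $h$.

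\medskip
\proofbegin
Put $d=h'-h$. It suffices to find two random outlier vectors, independent of the clean process, such that three quantities add up to at most $\delta$. These are the total variation distance between the resulting laws of $Y$ under $h$ and $h'$, and the two probabilities of falling outside $\Theta_I$.

\emph{Step 1: no outliers.} Couple the variables $\xi_{k,j}$ of the two models so that each pair differs with probability $d/n^2$. The expected number of these variables used up to time $n$ is at most $\mu n^2$. Hence $\TV(\PP_{h,0},\PP_{h',0})\le\mu d$. For $h\ge1$, the chain rule gives
\[
 \KL(\PP_{h',0},\PP_{h,0})\le\mu n^2\,\frac{(d/n^2)^2}{\gamma(1-\gamma)}\le\frac{2\mu d^2}{h}.
\]
So there is $c_1=c_1(\delta,G)>0$ such that \eqref{E:lower} holds whenever $d\le c_1(1+\sqrt h)$.

\emph{Step 2: reduction.} Assume now that $d>c_1(1+\sqrt h)$ and $c_0\le c_1/2$. Then
\begin{equation}\label{E:d}
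 c_1(1+\sqrt h)<d\le2c_0\min\big\{\sqrt n,(I(I+h))^{1/3}\big\}.
\end{equation}
In particular $I\ge1$. We also have $I^2\ge I+h$. Indeed, otherwise $I<1+\sqrt h$, and then $(I(I+h))^{1/3}\le\sqrt{I+h}\le1+\sqrt h$, contrary to \eqref{E:d}.

Put $\ell=\lceil(I^2/(I+h))^{1/3}\rceil$. We write $o(1)$ for quantities which tend to $0$ as $c_0\to0$, uniformly in $n,I,h,h'$. By \eqref{E:d},
\begin{equation}\label{E:small}
 \frac{h'}n+\frac{d^2}{n}+\frac{d\ell}{I}+\frac{d^2}{(I+h)\ell}=o(1).
\end{equation}
By Lemma \ref{L:aux} and Pinsker's inequality, we may pass to the auxiliary models at a cost of $o(1)$ in total variation. Let $\rho_k$ and $\rho_k+r_k$ be their death rates under $h$ and $h'$. Then
\[
 0\le r_k\le\mu d(k-1)/n^2\le\mu d/n .
\]

\emph{Step 3: the outliers.} For some $\lambda>0$ we can write $\vare_k=U_k+V_k+\vare_k^\circ$ with independent summands and $U_k,V_k\sim\Poi(\lambda)$. Let $y\in\ZZ^n$ be the vector of all increments of $Y$, and let $\be_1,\ldots,\be_n$ be the unit vectors. For $1\le j<k\le n$, the \emph{patch} $(j,k)$ adds $1$ to each of $\theta_j,\ldots,\theta_{k-1}$. It therefore adds $\be_j-\be_k$ to $y$. We use two kinds of patches, and all counts are independent.
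\begin{itemize}
\item \emph{Short patches}, under both $h$ and $h'$. The patch $(j,k)$ occurs $\Pi_{jk}\sim\Poi(\beta_{jk})$ times, where $\beta_{jk}=\kappa(I/n)e^{-\lambda(k-j)/2}$ and $\kappa>0$.
\item \emph{Long patches}, under $h$ only. For $k>\ell$ and $k-\ell\le j<k$, the patch $(j,k)$ occurs a further $\Poi(r_k/\ell)$ times.
\end{itemize}
Under either hypothesis, $\EE\sum_k\theta_k\le C\kappa I+\mu d\ell$. By Markov's inequality and \eqref{E:small}, we can fix $\kappa=\kappa(\delta,G)$ so that each of the two probabilities of $\sum_k\theta_k>I$ is at most $\delta/4+o(1)$. It remains to show that the two laws of $y$ are at distance $o(1)$.

For $u\in[0,1]$, let $\QQ_u$ be the law of
\begin{multline*}
 y=\sum_k(\vare_k-D_k)\be_k+\sum_{j<k}\Pi_{jk}(\be_j-\be_k)\\
 +\sum_{k>\ell}\ \sum_{j=k-\ell}^{k-1}\Big(\Pi^{(1)}_{jk}(\be_j-\be_k)+\Pi^{(2)}_{jk}\be_j-\Pi^{(3)}_{jk}\be_k\Big).
\end{multline*}
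Here $D_k\sim\Poi(\rho_k)$, $\Pi^{(1)}_{jk}\sim\Poi(ur_k/\ell)$, and $\Pi^{(2)}_{jk},\Pi^{(3)}_{jk}\sim\Poi((1-u)r_k/\ell)$, all variables being independent. Then $\QQ_1$ is the law under $h$.

The law $\QQ_0$ differs from the law under $h'$ in two respects. First, the additional deaths at times $k\le\ell$ are missing. This costs at most $\mu d\ell/n=o(1)$ in total variation. Second, the mean of each $U_j$ is in effect raised by at most $\mu d/n$. This costs at most $\mu^2d^2/(\lambda n)=o(1)$ in divergence. So it suffices to prove that $\TV(\QQ_0,\QQ_1)=o(1)$.

\emph{Step 4: interpolation.} Let $F:\ZZ^n\to[0,1]$, and let expectations refer to the parameter $u$. Put
\[
 \bar U_k=\frac1\ell\sum_{j=k-\ell}^{k-1}\Big(\frac{U_j}{\lambda}-1\Big),\qquad\text{so that}\qquad\EE\bar U_k^2=\frac1{\lambda\ell}.
\]
By \eqref{E:P3}, and then by \eqref{E:P1} applied to $U_j$,
\begin{align}
 \frac{\mathrm d}{\mathrm du}\EE F(y)
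 &=\sum_{k>\ell}\frac{r_k}{\ell}\sum_{j=k-\ell}^{k-1}\EE\big[F(y+\be_j-\be_k)-F(y+\be_j)-F(y-\be_k)+F(y)\big]\notag\\
 &=\sum_{k>\ell}r_k\,\EE\big[\big(F(y-\be_k)-F(y)\big)\bar U_k\big].\label{E:der}
\end{align}
We show that this is $o(1)$, uniformly in $F$ and $u$.

Suppose first that $h\ge I$. By \eqref{E:P1} applied to $D_k$, the expression \eqref{E:der} equals
\[
 \EE\Big[F(y)\sum_{k>\ell}r_k\bar U_k\Big(\frac{D_k}{\rho_k}-1\Big)\Big].
\]
The summands are orthogonal. By the Cauchy--Schwarz inequality, \eqref{E:rho} and \eqref{E:small}, the square of this expression is at most
\[
 \sum_{k>\ell}\frac{r_k^2}{\lambda\ell\rho_k}\le\frac{Cd^2}{h\ell}=o(1).
\]

Suppose now that $h<I$. We use the fact that a death, together with the last preceding unit of $V$, looks like a short patch. Put
\[
 g_{jk}=\frac{\lambda}{V_j+1}\,\bone_{\{V_i=0\text{ for }j<i<k\}},\qquad
 \omega_k=\sum_{j<k}\frac{\Pi_{jk}}{\beta_{jk}}\,g_{jk},\qquad
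 \bar\omega_k=\sum_{j<k}g_{jk}.
\]
Applying \eqref{E:P1} to $\Pi_{jk}$, and then \eqref{E:P2} to $V_j$, we obtain
\begin{align*}
 \EE\Big[F(y)\bar U_k\frac{\Pi_{jk}}{\beta_{jk}}g_{jk}\Big]
 &=\EE\big[F(y+\be_j-\be_k)\bar U_kg_{jk}\big]\\
 &=\EE\big[F(y-\be_k)\bar U_k\bone_{\{V_j\ge1,\ V_i=0\text{ for }j<i<k\}}\big].
\end{align*}
As $j$ varies, the events on the right partition the complement of $\{V_1=\cdots=V_{k-1}=0\}$. Since $\EE|\bar U_k|\le2$, it follows that
\[
 \big|\EE[F(y-\be_k)\bar U_k]-\EE[F(y)\bar U_k\omega_k]\big|\le2e^{-\lambda(k-1)}.
\]
Hence \eqref{E:der} is bounded in absolute value by
\begin{equation}\label{E:three}
 \frac{Cd}{n}+\Big\|\sum_{k>\ell}r_k\bar U_k(\omega_k-\bar\omega_k)\Big\|_2+\Big\|\sum_{k>\ell}r_k\bar U_k(\bar\omega_k-1)\Big\|_2 .
\end{equation}

We have $\EE g_{jk}^2\le\lambda^2e^{-\lambda(k-j-1)}$. Given $U$ and $V$, the variables $\omega_k-\bar\omega_k$ are independent and centred, and
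\[
 \EE(\omega_k-\bar\omega_k)^2=\sum_{j<k}\frac{\EE g_{jk}^2}{\beta_{jk}}\le\frac{Cn}{\kappa I}.
\]
So the square of the first norm in \eqref{E:three} is at most $Cd^2/(\kappa I\ell)=o(1)$.

For the second norm, note that $\|\bar\omega_k-1\|_2\le C$ and that $V$ is independent of $U$. Moreover, $|\EE\bar U_k\bar U_{k'}|$ is at most $1/(\lambda\ell)$, and it vanishes for $|k-k'|\ge\ell$. So the square of the second norm is at most $C(d/n)^2\,n\ell/(\lambda\ell)\le Cd^2/n=o(1)$.

In both cases, integration over $u$ gives $\TV(\QQ_0,\QQ_1)=o(1)$. Choosing $c_0$ small enough completes the proof.
\proofend

\begin{Rem}
The proof uses only outliers of total size at most $I$. The optimal rate is therefore the same whether $I$ bounds the number of the outliers or the sum of their sizes.
\end{Rem}

\subsection{Testing for a unit root}

Put $\psi_0:=\psi_n(0,I)=1+\min\{I^{2/3},\sqrt n\}$.

\begin{Thm}\label{T:test}
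Let $\delta\in(0,1)$ and $0\le I\le n/10$.
\begin{enumerate}
\item[\upshape(i)] There are $R'$ and $n_0$, depending only on $\delta,A,M,p$, such that for $n\ge n_0$ some test of $h=0$ against $R'\psi_0\le h\le An$ has both error probabilities at most $\delta$, for all $G\in\cG$ and $\theta\in\Theta_I$.
\item[\upshape(ii)] Let $G\in\cG$ have a Poisson component, and let $c_0$ be as in Theorem \ref{T:lower}. For every test of $h=0$ against a given $h\le\min\{c_0\psi_0,An\}$, the two worst-case error probabilities add up to at least $1-\delta$.
\end{enumerate}
\end{Thm}

\proofbegin
Part (ii) is contained in Theorem \ref{T:lower}. For (i), reject if $\widehat h_n>R\psi_0$, with $R$ from Theorem \ref{T:upper}. For $h\ge\psi_0$ we have
\[
 \psi_n(h,I)\le\psi_0+\sqrt h+\min\{\sqrt n,(Ih)^{1/3}\}\le3\sqrt{\psi_0h}.
\]
Hence $h-R\psi_n(h,I)>R\psi_0$ if $h/\psi_0$ is large enough.
\proofend

\begin{Rem}
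The loss is caused by long runs of neighbouring outliers. Suppose that no run is longer than a fixed known $L$, and reject if $Y_k<\min\{Y_{k-1},\ldots,Y_{k-L-1}\}$ for some $k$. This is impossible for $\alpha=1$, since one of these $L+1$ earlier observations is clean.

In the auxiliary model, rejection occurs as soon as $\theta_k=0$, $\vare_{k-L}=\cdots=\vare_k=0$ and $D_k\ge1$ for some $k>L$. Using indices $k>n/2$ which are more than $L$ apart, we see that for large $n$ the test accepts with probability at most $e^{-c_Lh}$, where $c_L>0$. By Lemma \ref{L:aux} and \eqref{E:transfer}, the rate $n^{-2}$ is retained in this case.
\end{Rem}

\section{The nearly unstable INAR(1) model with innovational outliers}\label{S:inn}

\subsection{The model and a test for a unit root}

\begin{Def}
Let $\theta,\zeta\in\ZZ_+^n$ be deterministic and $\theta_0=0$. The INAR(1) model with additive outliers $\theta$ and innovational outliers $\zeta$ is $Y_k=X_k^\zeta+\theta_k$, $0\le k\le n$, where $X^\zeta$ is defined by \eqref{E:inar} with $\vare_k+\zeta_k$ in place of $\vare_k$.
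\end{Def}

Its law is denoted by $\PP_{h,\theta,\zeta}$.

\begin{Pro}\label{P:inn}
For every $\delta>0$ there is $R=R(\delta,A,M,p)$ with the following property. Let $G\in\cG$, $0\le I\le n/10$ and $\theta\in\Theta_I$, and let $\zeta$ have at most $n/10$ non-zero coordinates. Then $\PP_{0,\theta,\zeta}(\nu(Y)>I)=0$, and
\[
 \PP_{h,\theta,\zeta}(\nu(Y)>I)\ge1-\delta\qquad\text{for }R(1+I)\le h\le An.
\]
\end{Pro}

\proofbegin
For $h=0$ the process $X^\zeta$ is non-decreasing, so a decrease of $Y$ at $k$ requires $\theta_{k-1}>0$. This proves the first assertion.

As in \cite[Proposition 4.1.1]{BIPSS}, write $X^\zeta=X+Z$, where $X$ is the clean process, $Z_0=0$ and
\[
 Z_k=\sum_{j=X_{k-1}+1}^{X_{k-1}+Z_{k-1}}\xi_{k,j}+\zeta_k\le Z_{k-1}+\zeta_k .
\]
Thus $\nu(Y)$ is at least the number of decreases of $X$ at times $k$ with $\theta_k=\zeta_k=0$. There are at least $3n/10$ such times with $k>n/2$. For $X^*$, the corresponding number is a sum of independent indicators, with mean at least $ch$ by \eqref{E:rho}. For large $R$, Chebyshev's inequality shows that it exceeds $I$ with probability at least $1-C/R$. Lemma \ref{L:aux} and \eqref{E:transfer} now give the second assertion.
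\proofend

The case $I=0$, together with Step 1 in the proof of Theorem \ref{T:lower}, shows that innovational outliers alone leave the rate $n^{-2}$ unchanged.

\subsection{Outliers of both types}

The next result shows that, when both types occur, the simple test of Proposition \ref{P:inn} is optimal up to a logarithmic factor.

\begin{Thm}\label{T:both}
Let $G\in\cG$ have a Poisson component, and let $\delta\in(0,1)$. There is $c_0=c_0(\delta,A,G)>0$ such that, if $3\le I\le n/10$ and $0\le h\le c_0I/(\log I)^{7/2}$, then every test $\phi$ satisfies
\[
 \sup_{\theta,\zeta\in\Theta_I}\EE_{0,\theta,\zeta}\,\phi+\sup_{\theta,\zeta\in\Theta_I}\EE_{h,\theta,\zeta}(1-\phi)\ge1-\delta .
\]
\end{Thm}

\proofbegin
We take $c_0\le A$. As before we use random outliers, and $o(1)$ refers to $c_0\to0$. Let $U_k\sim\Poi(\lambda)$ be a Poisson component of $\vare_k$. Put
\[
 J=\lceil\log I\rceil,\qquad \ell=\lceil e^3J^3/\lambda\rceil,\qquad \kappa=\delta/8,
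\]
so that $hJ^{7/2}/I=o(1)$. Let $a_1,\ldots,a_J$ be the numbers of Lemma \ref{L:poly} in the Appendix. The sign of $a_i$ is $(-1)^i$, and $\sum_i|a_i|\le2\sqrt J$. In this proof we put
\[
 \rho_k=(\mu+\kappa I/n)(1-\alpha^{k-1})\le Ch/n .
\]

\emph{The outliers.} For $k>\ell$ and $1\le i\le J$, an \emph{open cluster} of type $(k,i)$ consists of $i^2$ innovational outliers of size one, placed independently and uniformly in $\{k-\ell,\ldots,k-1\}$. Outliers at the same time point are added. A \emph{closed cluster} is obtained from an open one by replacing its first outlier, at time $j$ say, by the additive patch $(j,k)$. In the auxiliary model, a closed cluster adds to $y$ the same vector as an open one, minus $\be_k$.

For each type $(k,i)$ we take an independent $\Poi(\rho_k|a_i|)$ number of clusters. Under the alternative they are closed for even $i$ and open for odd $i$. Under the null hypothesis they are open for even $i$ and closed for odd $i$.

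Under either hypothesis, the clusters contribute at most $CJ^{5/2}h/n$ to each $\EE\zeta_j$. For small $c_0$ this is at most $\kappa I/n$. Add independent Poisson variables to the $\zeta_j$ so that $\EE\zeta_j=\kappa I/n$ for all $j$ under the alternative. Add variables with the same distributions under the null hypothesis.

By Markov's inequality, the two probabilities of $\zeta\notin\Theta_I$ add up to at most $3\kappa<\delta/2$. Also $\EE\sum_j\theta_j\le Ch\ell\sqrt J\le ChJ^{7/2}$, so the probabilities of $\theta\notin\Theta_I$ are $o(1)$.

\emph{Passage to the auxiliary model.} Under the null hypothesis there are no deaths, so the model coincides with the auxiliary one. Under the alternative we apply Lemma \ref{L:aux} with $\eta=\vare+\zeta$, whose coordinates have mean $\mu+\kappa I/n$. Given $\eta$, the variable $X_k^\zeta$ is a sum of independent indicators, with conditional mean $\sum_{j\le k}\alpha^{k-j}\eta_j$. The vector $\zeta$ is a sum of independent Poisson multiples of fixed non-negative vectors, each with coordinate sum at most $J^2$. Therefore
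\[
 \var X_k^\zeta\le\EE X_k^\zeta+Mk+J^2\sum_{j\le k}\EE\zeta_j\le CJ^2k .
\]
The divergence in Lemma \ref{L:aux} is thus at most $CJ^2h/n=o(1)$. Deleting the deaths at times $k\le\ell$ costs a further $C\ell h/n=o(1)$ in total variation.

\emph{Interpolation.} Let $\QQ_u$ be the law of the sum $y$ of the following independent contributions:
\begin{itemize}
\item the innovations and the added Poisson variables;
\item the deaths at times $k>\ell$ and the clusters of the alternative, with rates multiplied by $u$;
\item the clusters of the null hypothesis, with rates multiplied by $1-u$.
\end{itemize}
It remains to show that $\TV(\QQ_0,\QQ_1)=o(1)$.

Let $F:\ZZ^n\to[0,1]$. Put $\Sigma_k=U_{k-\ell}+\cdots+U_{k-1}\sim\Poi(\lambda\ell)$ and
\[
 f_k(s)=\EE\big[F(y-\be_k)-F(y)\,\big|\,\Sigma_k=s\big].
\]
Given $\Sigma_k$, the units counted by it are placed independently and uniformly in $\{k-\ell,\ldots,k-1\}$, and they are independent of the rest of $y$. Adding $i^2$ further such units therefore has the same effect as raising $\Sigma_k$ by $i^2$. By \eqref{E:P3},
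\[
 \frac{\mathrm d}{\mathrm du}\EE F(y)=\sum_{k>\ell}\rho_k\,\EE\Big[f_k(\Sigma_k)+\sum_{i=1}^Ja_if_k(\Sigma_k+i^2)\Big].
\]
Here the first summand comes from the deaths, and the $i$th term of the inner sum comes from the closed and open clusters of type $(k,i)$. By Lemma \ref{L:poly}, the derivative is at most $Ch\sqrt Je^{-J}\le Ch\sqrt J/I=o(1)$ in absolute value. Integration over $u$ completes the proof.
\proofend

\section{Appendix}

\noindent{\bf Proof of Lemma \ref{L:aux}.}
The vectors $X+\theta$ and $X^*+\theta$ are the same function of $(\eta,\theta)$ and of the respective numbers of deaths. So it suffices to bound the divergence between the joint laws of these variables. Given $(\eta,\theta)$ and the earlier deaths, the number of deaths at time $k+1$ has law $\Bin(X_k,\gamma)$ in the first model and $\Poi(\gamma m_k)$ in the second. For $k=0$ both laws are concentrated at $0$.

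We have
\[
 \KL(\Bin(1,\gamma),\Poi(\gamma))=(1-\gamma)\log\big((1-\gamma)e^\gamma\big)+\gamma^2\le\gamma^2,
\]
and hence $\KL(\Bin(x,\gamma),\Poi(x\gamma))\le x\gamma^2$. The logarithm of the ratio of two Poisson mass functions is affine. Therefore
\begin{align*}
 \KL(\Bin(x,\gamma),\Poi(\gamma m_k))
 &=\KL(\Bin(x,\gamma),\Poi(x\gamma))+\KL(\Poi(x\gamma),\Poi(\gamma m_k))\\
 &\le x\gamma^2+\gamma(x-m_k)^2/m_k .
\end{align*}
Since $\EE X_k=m_k$, the chain rule gives the first assertion.

For $\eta=\vare$ we have $\var X_k=\alpha^2\var X_{k-1}+\alpha\gamma m_{k-1}+\var\vare_1$, and so $\var X_k\le Ck$. By \eqref{E:m}, the bound is then at most $C(\gamma^2n^2+\gamma n)\le Ch/n$.
\proofend

The next lemma uses a polynomial with small coefficients and a zero of high order at $1$. Supporting such a polynomial on the squares is a known device, cf.\ \cite{BEK}.

\begin{LemA}\label{L:poly}
For $J\in\NN$ put $a_i=2(-1)^i\binom{2J}{J+i}\big/\binom{2J}{J}$, $1\le i\le J$. Then $\sum_i|a_i|\le2\sqrt J$. If $\Sigma\sim\Poi(\Lambda)$ with $\Lambda\ge e^3J^3$, and $|f|\le1$, then
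\[
 \Big|\EE\Big[f(\Sigma)+\sum_{i=1}^Ja_if(\Sigma+i^2)\Big]\Big|\le4\sqrt J\,e^{-J}.
\]
\end{LemA}

\proofbegin
We have $1+\sum_i|a_i|=4^J/\binom{2J}{J}\le2\sqrt J$. Write $1+\sum_ia_iz^{i^2}=\sum_rp_r(z-1)^r$. Then
\[
 p_r=\binom{2J}{J}^{-1}\sum_{i=-J}^J(-1)^i\binom{2J}{J+i}\binom{i^2}{r}.
\]
For $r<J$, the sum is a difference of order $2J$ of a polynomial of degree $2r<2J$, so $p_r=0$. For all $r$ we have $|p_r|\le2\sqrt J\,J^{2r}/r!$.

The expectation in the lemma equals $\sum_rp_r\EE\nabla^rf(\Sigma)$, where $\nabla f(s)=f(s+1)-f(s)$. Iterating \eqref{E:P1} gives $\EE\nabla^rf(\Sigma)=\EE[f(\Sigma)C_r(\Sigma)]$, where
\[
 C_r(s)=\sum_{j=0}^r(-1)^{r-j}\binom rj\frac{s(s-1)\cdots(s-j+1)}{\Lambda^j}
\]
is the Charlier polynomial. It satisfies $\EE C_r(\Sigma)^2=r!/\Lambda^r$. By the Cauchy--Schwarz inequality and $r!\ge(r/e)^r$, the expectation in the lemma is bounded in absolute value by
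\[
 2\sqrt J\sum_{r\ge J}\Big(\frac{eJ^4}{\Lambda r}\Big)^{r/2}\le2\sqrt J\sum_{r\ge J}e^{-r}\le4\sqrt J\,e^{-J}.
\]
\proofend

\begin{thebibliography}{99}

\bibitem{AA} M. A. Al-Osh and A. A. Alzaid, First-order integer-valued autoregressive (INAR(1)) process. \emph{J. Time Ser. Anal.} 8 (1987), 261--275.

\bibitem{ALYZ} G. Anne, Y. Lu, X. Yu and X. Zhou, Near-unit-root theory for affine processes. arXiv:2605.27859.

\bibitem{BIPSS} M. Barczy, M. Isp\'any, G. Pap, M. Scotto and M. E. Silva, Outliers in INAR(1) models. arXiv:0903.2421.

\bibitem{BC} W. Barreto-Souza and N. H. Chan, Nearly unstable integer-valued ARCH process and unit root testing. arXiv:2107.07963.

\bibitem{BEK} P. Borwein, T. Erd\'elyi and G. K\'os, Littlewood-type problems on $[0,1]$. \emph{Proc. London Math. Soc.} 79 (1999), 22--46.

\bibitem{Che} L. H. Y. Chen, Poisson approximation for dependent trials. \emph{Ann. Probab.} 3 (1975), 534--545.

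\bibitem{DIKL} I. Diakonikolas, G. Iakovidis, D. M. Kane and S. Liu, Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130.

\bibitem{DAW} F. C. Drost, R. van den Akker and B. J. M. Werker, The asymptotic structure of nearly unstable non-negative integer-valued AR(1) models. \emph{Bernoulli} 15 (2009), 297--324.

\bibitem{Fox} A. J. Fox, Outliers in time series. \emph{J. Roy. Statist. Soc. Ser. B} 34 (1972), 350--363.

\bibitem{FH} P. H. Franses and N. Haldrup, The effects of additive outliers on tests for unit roots and cointegration. \emph{J. Bus. Econom. Statist.} 12 (1994), 471--478.

\bibitem{Hel} J. Hellstr\"om, Unit root testing in integer-valued AR(1) models. \emph{Econom. Lett.} 70 (2001), 9--14.

\bibitem{IPZ} M. Isp\'any, G. Pap and M. C. A. van Zuijlen, Asymptotic inference for nearly unstable INAR(1) models. \emph{J. Appl. Probab.} 40 (2003), 750--765.

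\bibitem{KG} S. Kotekal and C. Gao, Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

\bibitem{LI} Y. Lu and M. Isp\'any, Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

\bibitem{McK} E. McKenzie, Some simple models for discrete variate time series. \emph{Water Resources Bull.} 21 (1985), 645--650.

\bibitem{PF} X. Pedeli and R. Fried, Intervention analysis for integer-valued autoregressive models. arXiv:2303.07933.

\bibitem{PR} P. Perron and G. Rodr\'{\i}guez, Searching for additive outliers in nonstationary time series. \emph{J. Time Ser. Anal.} 24 (2003), 193--220.

\bibitem{SP} M. E. Silva and I. Pereira, Detection of additive outliers in Poisson integer-valued autoregressive time series. arXiv:1204.6516.

\bibitem{ZMA} L. Zhang, P. A. Mykland and Y. A\"{\i}t-Sahalia, A tale of two time scales: determining integrated volatility with noisy high-frequency data. \emph{J. Amer. Statist. Assoc.} 100 (2005), 1394--1411.

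\end{thebibliography}

\end{document}
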